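# CHERNOFF'S DENSITY SATISFIES NO ALGEBRAIC DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

The limiting behavior of the Grenander estimator of a smooth density with negative derivative is described by two functions $p$ and $u_2$, which Groeneboom obtained from a Volterra integral equation. It is shown that this description cannot be reduced to algebraic differential equations, even with finitely many real delays: the functions $p(t)$, $u_2(t)$ and $u_2(-t)$, their real translates, and all their derivatives are algebraically independent. In particular, the density, distribution function and quantile function of Chernoff's distribution satisfy no algebraic differential equation. Neither does its characteristic function.

MATHEMATICS SUBJECT CLASSIFICATION: Primary: 62E15, 34M15, Secondary: 60J65, 62G07, 33C10.

KEY WORDS & PHRASES: monotone densities, Chernoff's distribution, Volterra integral equations, differential transcendence, Airy zeros, Dirichlet series.

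## 1. INTRODUCTION

Let $W$ be standard two-sided Brownian motion, and let $V(a)$ be the last point at which $W(t)-(t-a)^2$ is maximal. The law of $Z=V(0)$ is called Chernoff's distribution. It was shown by Prakasa Rao (1969) that this is, up to scale, the limit law of the maximum likelihood estimator of a decreasing density at a point where the derivative is negative. Groeneboom (1985) showed that the whole jump process $V$ governs the $L_1$-error of the estimator.

Chernoff (1964) wrote the density of $Z$ as

$$f_Z(t)=\tfrac12u_2(t)u_2(-t),\tag{1.1}$$

where $u_2$ is a boundary derivative of the solution of a heat equation. By Theorems 4.1 and 4.2 of Groeneboom (1985), the rate at which $V$ jumps from $V(0)=x$ to $w>x$ is

$$J(x,w)=\frac{2(w-x)u_2(w)}{\sqrt{2\pi}\,u_2(x)}\,e^{-\frac12(w-x)(w+x)^2}\{(w-x)^{-3/2}+p(w-x)\}.\tag{1.2}$$

In that paper the heat equations are replaced by one equation in one variable,

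$$p(t)=\frac1{\sqrt{2\pi}}\int_0^t p(y)e^{-\frac12ty(t-y)}\sqrt{t-y}\,dy+t^{3/2}-\sqrt{\tfrac\pi2}\;{}_2F_2(-\tfrac12,\tfrac32;1,\tfrac12;-\tfrac{t^3}8),\tag{1.3}$$

and $u_2$ is expressed as an integral involving $p$.

We ask how far this simplification can be continued. The kernel of (1.3) is elementary and its free term is hypergeometric, so the natural next step would be an *algebraic differential equation*

$$P(t,y,y',\dots,y^{(r)})=0,\qquad P\text{ a non-zero polynomial},\tag{1.4}$$

for $p$, $u_2$ or $f_Z$. The elementary, Airy, Bessel, hypergeometric, elliptic and Painlevé functions satisfy such equations. So does every function built from them by finitely many algebraic operations, compositions, inversions, differentiations and indefinite integrations; see Rubel (1989).

There are reasons to hope for such an equation. If the underlying density is uniform, the limit law of the estimator can be written in terms of the normal density and distribution function (Groeneboom (1985), Remark 2.2). Daniels & Skyrme (1985), Temme (1985) and Groeneboom (1989) solved the parabolic problem by integral transforms of Airy functions. Menon & Srinivasan (2010) related this solution to a Lax equation and to Painlevé II, the equation that describes the distribution of Tracy & Widom (1994).

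Later work has given numerical methods (Groeneboom & Wellner (2001)), integrals for the moments (Janson (2013)), and a shorter derivation (Groeneboom, Lalley & Temme (2015)). It has also given log-concavity and strong log-concavity (Balabdaoui & Wellner (2014), Zhang & Zhou (2026)). To our knowledge, an equation (1.4) has been neither found nor excluded.

We will show that there is none. In Section 2 a stronger result is stated, which also excludes equations with real delays and equations coupling $p(t)$, $u_2(t)$ and $u_2(-t)$. In Section 3 a method of Ostrowski (1920) is combined with an arithmetic property of the zeros of the Airy function. This deals with $p$ and the left tail of $u_2$. The product (1.1) also involves the right tail of $u_2$, which is treated in Section 4. Finally, in Section 5, equations (1.4) are excluded for the characteristic function of $Z$.

## 2. INDEPENDENCE OF THE FUNCTIONS $p$ AND $u_2$

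Let $\mathcal M$ be the field of functions meromorphic near some half-line $(t_0,\infty)$, two functions being identified if they agree for large $t$. Let $K\subset\mathcal M$ be a differential field, that is, a subfield closed under differentiation. A family in $\mathcal M$ will be called *independent over* $K$ if its members and all their derivatives are algebraically independent over $K$. A single function which is not independent over $K$ is *differentially algebraic over* $K$.

Let $\mathcal A$ be the set of $y\in\mathcal M$ which satisfy an equation (1.4). We use three standard rules; see Kolchin (1973), Chapter II.

**(D1)** $\mathcal A$ is a differential field, and a family which is independent over $\mathbb C$ is independent over $\mathcal A$.

**(D2)** Independence over $K$ is preserved if each member $y_i$ is replaced by $\alpha_iy_i+\beta_i$, with $\alpha_i,\beta_i\in K$ and $\alpha_i\ne0$.

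**(D3)** If $N$ functions are independent over $K$, and each is differentially algebraic over the differential field generated by $K$ and $m$ given elements, then $N\le m$.

**THEOREM 2.1.** *The family*

$$p(t+h),\qquad u_2(t+h),\qquad u_2(-t-h),\qquad h\in\mathbb R,$$

*is independent over $\mathcal A$.*

**COROLLARY 2.1.**

(i) *The translates $f_Z(t+h)$, $h\in\mathbb R$, are independent over $\mathcal A$.*

(ii) *None of the following satisfies an algebraic differential equation on any open interval of its domain: the functions $p$ and $u_2$; the density, distribution function and quantile function of $Z$; the jump rate $w\mapsto J(x,w)$, for any fixed $x$.*

(iii) *The density $f_Z$ is not differentially algebraic over the differential field generated by $\mathcal A$ and finitely many functions $\Gamma(\kappa_it+z_i)$, with $\kappa_i\in\mathbb R\setminus\{0\}$ and $z_i\in\mathbb C$.*

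*Remark 2.1.* Equation (1.3) determines $p(t)$ from all earlier values of $p$. By Theorem 2.1, no polynomial relation between finitely many derivatives at finitely many fixed delays can take its place. Part (iii) of the corollary is included because the gamma function is itself not in $\mathcal A$, but would usually be allowed in a closed formula.

*Remark 2.2.* Theorem 4.2 of Groeneboom (1985) gives the expansion

$$p(t)=-\sqrt{\pi/2}\sum_{n\ge0}a_nt^{3n}+\sum_{n\ge1}b_nt^{3n-3/2},$$

where the recursions for $a_n$ and $b_n$ grow in length with $n$. The two sequences cannot both satisfy linear recursions of fixed length with polynomial coefficients. For then both series would satisfy linear differential equations with polynomial coefficients (Stanley (1980)), contrary to (ii).

*Proof of Corollary 2.1, given Theorem 2.1.* Let $K$ be the differential field generated by $\mathcal A$ and all $u_2(t+h)$. By the theorem, the functions $u_2(-t-h)$ and $p(t+h)$ are independent over $K$. Now (1.1) and (D2) give (i), and (1.2) and (D2) give $J(x,\cdot)\notin\mathcal A$.

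The functions $p$, $u_2$, $f_Z$ and $J(x,\cdot)$ are analytic on their domains, by (2.1) and (2.2) below. An equation (1.4) on an interval would therefore hold for all large arguments, which is impossible. Derivatives and inverse functions of solutions of equations (1.4) again satisfy such equations. This disposes of the distribution function and the quantile function, and proves (ii).

For (iii), let $e_1,\dots,e_\rho$ be a basis of the additive group generated by the numbers $1/\kappa_i$, and put

$$H_N=\Big\{\sum_l n_le_l:\ n_l\in\{0,\dots,N-1\}\Big\}.$$

Each coset of $\kappa_i^{-1}\mathbb Z$ which meets $H_N$ contains an $h\in H_N$ with $h+1/\kappa_i\notin H_N$. Hence there are $O(N^{\rho-1})$ such cosets. Translates of $\Gamma(\kappa_it+z_i)$ by elements of the same coset differ by rational factors. So, if (iii) were false, the $N^\rho$ functions $f_Z(t+h)$, $h\in H_N$, would be differentially algebraic over a differential field generated by $\mathcal A$ and $O(N^{\rho-1})$ elements. For large $N$ this contradicts (i) and (D3). $\square$

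We now state the known formulas from which the proof of Theorem 2.1 starts. The zeros of the Airy function $\mathrm{Ai}$ are simple and negative. Denote them by $-\lambda_1>-\lambda_2>\cdots$, and put $\gamma_k=1/\mathrm{Ai}'(-\lambda_k)$. Define

$$G(s)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{e^{-sz}}{\mathrm{Ai}(z)}\,dz,\qquad D(s)=\sum_{k\ge1}e^{-\lambda_ks}.\tag{2.1}$$

In every vertical strip, $1/\mathrm{Ai}(z)=O(\exp\{-c|\operatorname{Im}z|^{3/2}\})$ as $|\operatorname{Im}z|\to\infty$, for some $c>0$. Thus $G$ is entire. The function $D$ is holomorphic for $\operatorname{Re}s>0$. We have

$$u_2(t)=2^{2/3}e^{2t^3/3}G(2^{1/3}t),\qquad p(t)=2\sqrt{2\pi}\,e^{-t^3/6}D(2^{1/3}t)-t^{-3/2},\tag{2.2}$$

$$G(-s)=\sum_{k\ge1}\gamma_ke^{-\lambda_ks},\qquad s>0.\tag{2.3}$$

These results are due to Groeneboom (1989). For the correspondence with $p$ and $u_2$, see Groeneboom (2011), Theorem 2.2 and formulas (2.2), (2.3) and (2.15). The constants $2.9458\ldots$ and $2.2638\ldots$ in Theorem 4.3 of Groeneboom (1985) are $2^{1/3}\lambda_1$ and $2^{2/3}\gamma_1$.

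## 3. SERIES OVER THE ZEROS OF THE AIRY FUNCTION

It was shown by Ostrowski (1920) that if a Dirichlet series satisfies an algebraic differential-difference equation, then its exponents lie in a finitely generated additive group. Wadleigh (1980) extended this to series with polynomial coefficients; see also Amou & Katsurada (2001).

We need a version which differs in two respects. It must allow coefficients built from the right tail of $u_2$. It must also place the exponents in a finitely generated *semigroup*, since that is what we can exclude for the $\lambda_k$.

By Olver et al. (2010), §9.9(iv), there are constants $d_0>0,d_1,d_2,\dots$ such that, for each $N$, as $k\to\infty$,

$$\lambda_k=\sum_{i<N}d_i(k-\tfrac14)^{2/3-2i}+O(k^{2/3-2N}),\qquad |\gamma_k|\sim\sqrt\pi\,\lambda_k^{-1/4}.\tag{3.1}$$

**LEMMA 3.1.** *There do not exist $\nu\in\mathbb R$ and $\omega_1,\dots,\omega_n>0$ such that, for all large $k$, the number $\lambda_k-\nu$ is a linear combination of the $\omega_i$ with nonnegative integer coefficients.*

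*Proof.* Suppose they exist. Since the $\omega_i$ are positive, the coefficients of $\lambda_k-\nu$ are $O(k^{2/3})$. Let $\delta_k$ be the forward difference of order $n+1$ of the sequence $(\lambda_k)$. Then, for large $k$,

$$\delta_k=\sum_{i=1}^n m_i(k)\omega_i,\qquad m_i(k)\in\mathbb Z,\qquad m_i(k)=O(k^{2/3}).$$

Applying (3.1) with $2N>n+1$, we also get

$$|\delta_k|\sim Ck^{-(n+1/3)},$$

where $C>0$ because $2/3$ is not an integer.

Let $\|x\|$ be the distance from $x$ to the nearest integer. By Dirichlet's theorem on simultaneous approximation, there are infinitely many positive integers $q$ with $\|q\omega_i\|\le q^{-1/n}$ for all $i$. For such $q$ take $k=\lfloor(4Cq)^{1/(n+1/3)}\rfloor$. As $q\to\infty$, we have $q|\delta_k|\to1/4$. On the other hand,

$$\|q\delta_k\|\le\sum_i|m_i(k)|\,\|q\omega_i\|=O\big(q^{2/(3n+1)-1/n}\big)\to0.$$

This is a contradiction. $\square$

*Remark 3.1.* The use of small integer linear forms of regularly decreasing size is the idea of the linear independence criterion of Nesterenko (1985). The argument by simultaneous approximation follows Fischler & Zudilin (2010). Here the linear forms are supplied by the differences of the zeros.

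Next we describe the coefficients. Let $\mathcal G$ be the set of $F\in\mathcal M$ which extend holomorphically to a sector $\{|\arg s|<\alpha,\ |s|>s_0\}$ with $\alpha>\pi/6$, and satisfy there

$$\Big|s^{-m}F(s)-\sum_{j<N}e_js^{-j}\Big|\le C^{N+1}N^{N/3}|s|^{-N},\qquad N=1,2,\dots,\tag{3.2}$$

for some integer $m$ and constants $C,e_0,e_1,\dots$. Thus $s^{-m}F$ has a Gevrey expansion of order $1/3$ on a sector of opening greater than $\pi/3$.

The following facts are classical; see Balser (2000), Chapter 4. On closed subsectors, Gevrey expansions of a given order are preserved by sums, products and differentiation, and by taking reciprocals if the constant term is non-zero. Furthermore, by Watson's theorem, a function satisfying (3.2) with all $e_j=0$ on a sector of opening greater than $\pi/3$ vanishes identically. This gives the first two of the following properties.

**(G1)** $\mathcal G$ is a ring, is closed under differentiation, and contains all functions meromorphic at $\infty$.

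**(G2)** If $F\in\mathcal G$ and $F(s)=O(e^{-\varepsilon s})$ as $s\to+\infty$, for some $\varepsilon>0$, then $F=0$.

**(G3)** If $F\in\mathcal G$ and $\varphi$ is holomorphic and bounded for large $|s|$, then $F(s+\varphi(s))\in\mathcal G$.

For (G3), substitute $s+\varphi(s)$ in (3.2) on a slightly smaller sector, and expand $(s+\varphi(s))^{-j}$, $j<N$, in powers of $1/s$. By Cauchy's estimate, the terms of degree at least $N$ in each of these convergent series sum to at most $C_1^{N+1}|s|^{-N}$. Since $|e_j|\le C_1^{N+1}N^{N/3}$ for $j<N$, a bound (3.2) results.

By a *formal series* we mean a sum $\sum_\mu c_\mu(s)e^{-\mu s}$ with $c_\mu\in\mathcal G$, where the exponents $\mu$ are nonnegative and only finitely many lie in each bounded interval. Formal series are added, multiplied and differentiated term by term.

We say that $F\in\mathcal M$ has this series as its *expansion* if, for all $y>0$ and $j\ge0$,

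$$\frac{d^j}{ds^j}\Big\{F(s)-\sum_{\mu\le y}c_\mu(s)e^{-\mu s}\Big\}=O(e^{-ys}),\qquad s\to+\infty.\tag{3.3}$$

Elements of $\mathcal G$ grow at most polynomially. It is therefore enough to verify (3.3) for arbitrarily large $y$, with the weaker bound $O(e^{-(y-2)s})$. It follows that expansions may be added, multiplied and differentiated.

Expansions are also unique. Indeed, suppose the zero function had an expansion with first non-zero term $c_\mu e^{-\mu s}$. Then (3.3), with $y$ slightly larger than $\mu$, would contradict (G2). Consequently, a differential relation over $\mathcal G$ between functions with expansions implies the same relation between their formal series.

**THEOREM 3.1.** *Let $F_1,\dots,F_m\in\mathcal M$ have expansions $\sum_kc_{ik}(s)e^{-\lambda_ks}$. Suppose that, whenever $L_1,\dots,L_m$ are linear differential operators with coefficients in $\mathcal G$, not all zero,*

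$$\sum_{i=1}^mL_i\big(c_{ik}e^{-\lambda_ks}\big)\ne0\quad\text{in }\mathcal M,\text{ for all large }k.\tag{3.4}$$

*Then no non-zero polynomial with coefficients in $\mathcal G$ vanishes at $F_1,\dots,F_m$ and their derivatives.*

*Proof.* By the preceding paragraph we may take the $F_i$ to be formal series. For a polynomial $P$ over $\mathcal G$ in variables $Y_{ij}$, write $P[F]$ for its value at $Y_{ij}=F_i^{(j)}$. Suppose $P[F]=0$ for some $P\ne0$, and choose such a $P$ of least total degree $d$.

Then $d\ge1$, and by minimality the series $S_{ij}=(\partial P/\partial Y_{ij})[F]$ are not all zero. Let $\nu\ge0$ be the least exponent occurring in any of them. Let $\sigma_{ij}$ be the coefficient of $e^{-\nu s}$ in $S_{ij}$, and put

$$L_i=\sum_j\sigma_{ij}\frac{d^j}{ds^j}.$$

These operators are not all zero. Choose $k_0$ such that $\lambda_{k_0}>\nu$ and (3.4) holds for all $k\ge k_0$.

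Fix $k\ge k_0$, and write $F_i=H_i+T_i$, where $H_i$ consists of the terms with exponents $\lambda_1,\dots,\lambda_{k-1}$. Taylor's formula around $F$ gives

$$P[H]=-\sum_{i,j}S_{ij}T_i^{(j)}+(\text{terms with exponents at least }2\lambda_k).$$

Since $\nu+\lambda_k<2\lambda_k$, the term of $P[H]$ with exponent $\nu+\lambda_k$ is

$$-e^{-\nu s}\sum_iL_i(c_{ik}e^{-\lambda_ks}),$$

which is not zero. But every exponent of $P[H]$ is a sum of at most $d$ exponents of the $H_i$. Hence

$$\nu+\lambda_k=\lambda_{i_1}+\dots+\lambda_{i_q},\qquad q\le d,\quad i_1,\dots,i_q<k.\tag{3.5}$$

Let $\Sigma$ be the finite set of sums of at most $d$ numbers $\lambda_i$ with $i<k_0$, repetitions and the empty sum being allowed. Let $\Omega$ be the set of positive numbers in

$$\{\nu\}\cup\Sigma\cup(\Sigma-\nu)\cup(\Sigma-2\nu).$$

We show by induction that $\lambda_k-\nu$ is a sum of elements of $\Omega$ for every $k\ge k_0$.

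Suppose that $b$ of the indices in (3.5) are at least $k_0$, and let $\sigma\in\Sigma$ be the sum of the remaining terms. Then

$$\lambda_k-\nu=\sum_{l:\,i_l\ge k_0}(\lambda_{i_l}-\nu)+\{\sigma+(b-2)\nu\}.$$

The induction hypothesis applies to each term of the first sum. For the expression in braces there are three cases.

- If $b\ge2$, it is a possibly empty sum of elements of $\Omega$.
- If $b=1$, it equals $\lambda_k-\lambda_i$ for some $i<k$. So it is positive and belongs to $\Omega$.
- If $b=0$, it equals $\lambda_k-\nu>0$, and again belongs to $\Omega$.

This completes the induction. Since $\Omega$ is finite, we have a contradiction with Lemma 3.1. $\square$

*Remark 3.2.* The derivation of (3.5) is Ostrowski's method. Related finiteness results for the exponents of generalized power series solutions, including semigroup versions, are found in Grigoriev & Singer (1991) and Gontsov & Goryuchkina (2015).

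## 4. THE RIGHT TAIL OF $u_2$ AND THE PROOF OF THEOREM 2.1

Put $B(s)=e^{s^3/3}G(s)$, so that $u_2(t)=2^{2/3}B(2^{1/3}t)$. The relation $u_2(t)\sim4t$ in Theorem 4.3 of Groeneboom (1985) says that $B(s)\sim2s$.

Even a complete asymptotic expansion of $B$ on the real line would not suffice for our purpose. A polynomial in the derivatives of $B$ might then be exponentially small without vanishing, and so cancel terms of (2.3). The next lemma, together with (G2), rules this out.

**LEMMA 4.1.** $B\in\mathcal G$.

*Proof.* Below, $C$ and $c$ denote positive constants, independent of $N$ and of the variables, which may change from line to line. For $\operatorname{Re}w>0$ define $R$ by

$$\frac1{\mathrm{Ai}(w^2)}=2\sqrt{\pi w}\;e^{2w^3/3}R(w).\tag{4.1}$$

By Olver et al. (2010), (9.5.8), we have, for $w>0$,

$$\frac1{R(w)}=\frac1{\Gamma(5/6)}\int_0^\infty e^{-v}v^{-1/6}\Big(1+\frac{3v}{4w^3}\Big)^{-1/6}dv.$$

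The formula extends to $|\arg w|\le\pi/2-\delta$, for any $\delta>0$, if we integrate along the ray $\arg v=\arg w$. On this ray $x=3v/(4w^3)$ satisfies $|\arg x|\le\pi-2\delta$. So the remainder after $N$ terms of the Taylor series of $(1+x)^{-1/6}$ is at most $C^{N+1}|x|^N$. Integration gives a Gevrey expansion of order one for $1/R$ in the variable $w^{-3}$, with constant term $1$. Taking the reciprocal, we get

$$\Big|R(w)-\sum_{j<N}r_jw^{-3j}\Big|\le C^{N+1}N!\,|w|^{-3N},\qquad|\arg w|\le\tfrac{2\pi}5,\quad|w|\ge w_0,\tag{4.2}$$

where $r_0=1$ and $|r_j|\le C^{j+1}j!$. An expansion of this form is a special case of (3.2), so $R\in\mathcal G$.

Substituting $z=w^2$ in (2.1) gives

$$G(s)=\frac2{i\sqrt\pi}\int w^{3/2}R(w)e^{2w^3/3-sw^2}dw,$$

where the path consists of the rays $\arg w=\pm\pi/4$, oriented upwards. The integrand is holomorphic for $\operatorname{Re}w>0$. For fixed $s$ it is $O(e^{-c|w|^3})$ when $\pi/4\le|\arg w|\le2\pi/5$.

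Let $|\arg s|\le\pi/4$, with $|s|$ large. We may then move the path to $s+\Lambda$, where $\Lambda$ consists of the rays $\arg v=\pm2\pi/5$. This yields

$$B(s)=\frac{2s^{3/2}}{i\sqrt\pi}\int_\Lambda\Big\{(1+v/s)^{3/2}R(s+v)e^{2v^3/3}\Big\}e^{sv^2}dv.\tag{4.3}$$

For $v\in\Lambda$ and $0\le\tau\le1$ we have

$$\operatorname{Re}v^3\le0,\qquad\operatorname{Re}(sv^2)\le-c|s||v|^2,\qquad|1+\tau v/s|\ge\tfrac12,\qquad|\arg(s+v)|\le\tfrac{2\pi}5.\tag{4.4}$$

Fix $N\ge1$, and expand the expression in braces in (4.3) in three steps.

1. Apply (4.2) to $R(s+v)$.
2. For each $j<N$, expand $(1+v/s)^{3/2-3j}$ in the powers $(v/s)^l$ with $l<2N-2j$.
3. For each such $j$ and $l$, expand $e^{2v^3/3}$ in the powers $v^{3m}$ with $m<2N-2j-l$.

The terms retained are constant multiples of $s^{-3j-l}v^{l+3m}$, with $2j+l+m<2N$. The binomial coefficients which occur are at most $C^{N+1}$. By (4.4) and Taylor's formula, the remainder is bounded by a sum of $O(N^2)$ terms of the form

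$$C^{N+1}\,\frac{j!}{m!}\,|s|^{-3j}\,|v/s|^l\,|v|^{3m}\,(1+|v/s|)^{3/2},\qquad2j+l+m=2N.$$

Put $y=|s|^{1/2}|v|$. The integral of such a term against $|e^{sv^2}|\,|dv|$ is at most

$$C^{N+1}\frac{j!}{m!}|s|^{-3N-1/2}\int_0^\infty y^{l+3m}(1+y)^{3/2}e^{-cy^2}dy\le C^{N+1}\frac{j!}{m!}N^{(l+3m)/2}|s|^{-3N-1/2}.$$

Since $j!\le N^j$ and $1/m!\le e^NN^{-m}$, this is at most $C^{N+1}N^N|s|^{-3N-1/2}$.

It remains to integrate the retained terms. The integral $\int_\Lambda v^qe^{sv^2}dv$ vanishes for odd $q$, and is a constant multiple of $s^{-(q+1)/2}$ for even $q$. So a retained term contributes only if $l+m$ is even, and it then gives a multiple of $s^{-3n-1/2}$, with $n=j+(l+m)/2<N$. Thus there are constants $\beta_n$, independent of $N$, such that

$$\Big|s^{-1}B(s)-\sum_{n<N}\beta_ns^{-3n}\Big|\le C^{N+1}N^N|s|^{-3N},\qquad|\arg s|\le\tfrac\pi4.$$

Since $\pi/4>\pi/6$, this proves the lemma. $\square$

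*Proof of Theorem 2.1.* By (2.2), (D1) and (D2), it suffices to show that the family

$$D(s+h),\qquad G(-s-h),\qquad B(s+h),\qquad h\in\mathbb R,\tag{4.5}$$

is independent over $\mathbb C$.

*Step 1: the functions $D(s+h)$ and $G(-s-h)$ satisfy no non-trivial differential relation over $\mathcal G$.* Let $h$ range over a finite set. By (2.1) and (2.3), these functions have expansions with the constant coefficients $e^{-\lambda_kh}$ and $\gamma_ke^{-\lambda_kh}$. We verify the hypothesis of Theorem 3.1.

The left-hand side of (3.4) has the form

$$e^{-\lambda_ks}\sum_{h,j}\{\alpha_{hj}(s)+\gamma_k\beta_{hj}(s)\}(-\lambda_k)^je^{-h\lambda_k},$$

with finitely many $\alpha_{hj},\beta_{hj}\in\mathcal G$, not all zero. Choose $s_0$ such that these coefficients are all holomorphic near $[s_0,\infty)$ and do not all vanish at $s_0$. Put

$$\alpha(\lambda)=\sum_{h,j}\alpha_{hj}(s_0)(-\lambda)^je^{-h\lambda},\qquad\beta(\lambda)=\sum_{h,j}\beta_{hj}(s_0)(-\lambda)^je^{-h\lambda}.$$

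By analyticity, it is enough to show that $\alpha(\lambda_k)+\gamma_k\beta(\lambda_k)\ne0$ for all large $k$.

A sum of this kind, if its coefficients are not all zero, is asymptotic to a non-zero multiple of a single $\lambda^je^{-h\lambda}$ as $\lambda\to\infty$. This settles the case in which one of $\alpha$ and $\beta$ vanishes identically. Otherwise,

$$|\alpha(\lambda)/\beta(\lambda)|\sim c\lambda^ne^{\eta\lambda},$$

with $c>0$, $\eta$ real and $n$ an *integer*. Since $|\gamma_k|\sim\sqrt\pi\lambda_k^{-1/4}$, the ratio $|\alpha(\lambda_k)|/|\gamma_k\beta(\lambda_k)|$ tends to $0$ or to $\infty$. Thus (3.4) holds, and Theorem 3.1 applies.

*Step 2: the functions $B(s+h)$ are independent over $\mathbb C$.* Suppose the functions $G(s+h)$ satisfied a non-trivial differential relation with constant coefficients for large $s$. Since $G$ is entire, the relation would hold for all $s$. Replacing $s$ by $-s$ would give a non-trivial relation between the functions $G(-s+h)$, contrary to Step 1. So the $G(s+h)$ are independent over $\mathbb C$. By (D1) and (D2), so are the $B(s+h)$.

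*Step 3: joint independence.* Consider a differential relation with constant coefficients between the functions (4.5). Regard it as a polynomial in the derivatives of the $D(s+h)$ and $G(-s-h)$. Its coefficients are polynomials in the derivatives of the $B(s+h)$, and belong to $\mathcal G$ by Lemma 4.1, (G1) and (G3). By Step 1 they vanish as functions. By Step 2 they then vanish as polynomials. Hence the relation is trivial. $\square$

*Remark 4.1.* The area under the standard Brownian excursion has Laplace transform $\sqrt{2\pi}\,x\,D(2^{-1/3}x^{2/3})$, $x>0$; see Janson (2007). So this transform also satisfies no algebraic differential equation.

## 5. THE CHARACTERISTIC FUNCTION

The two-sided Laplace transform $\int e^{zs}G(s)\,ds=1/\mathrm{Ai}(z)$ belongs to $\mathcal A$, although $G$ does not. One might therefore still hope for a closed formula for the transform of $f_Z$.

**THEOREM 5.1.** *Neither the characteristic function nor the moment generating function of $Z$ satisfies an algebraic differential equation on any open interval.*

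*Remark 5.1.* It follows, as in Remark 2.2, that the moments $EZ^n$ satisfy no non-trivial linear recursion of fixed length with coefficients polynomial in $n$.

*Proof.* Put $M(\theta)=E\exp(2^{1/3}\theta Z)$. This function is entire, since $f_Z(t)=O(e^{-2|t|^3/3})$. It is therefore enough to show that $M\notin\mathcal A$.

The Hadamard product for the Airy function is

$$\mathrm{Ai}(z)=\mathrm{Ai}(0)e^{\kappa z}\prod_k(1+z/\lambda_k)e^{-z/\lambda_k},$$

with $\kappa$ real. It shows that

$$|\mathrm{Ai}(x+iv)|\ge|\mathrm{Ai}(x)|,\qquad x,v\in\mathbb R.\tag{5.1}$$

By Groeneboom (2011), Lemma 2.1(iii), we have for imaginary $\theta$

$$M(\theta)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\frac{dz}{\mathrm{Ai}(z)\,\mathrm{Ai}(z+\theta)}.$$

By (5.1) and analytic continuation, this holds for $\operatorname{Re}\theta>-\lambda_1$.

Fix $y>0$, different from all $\lambda_k$. For $\operatorname{Re}\theta>y$, move the line of integration to $\operatorname{Re}z=-y$. Using (5.1) and the decay of $1/\mathrm{Ai}$ in vertical strips, we obtain

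$$M(\theta)=\sum_{\lambda_k<y}\frac{\gamma_k}{\mathrm{Ai}(\theta-\lambda_k)}+\rho_y(\theta),\qquad|\rho_y(\theta)|\le\frac{C_y}{\mathrm{Ai}(\operatorname{Re}\theta-y)}.\tag{5.2}$$

Since $\mathrm{Ai}$ decreases on $[0,\infty)$, Cauchy's estimate on circles of radius one gives, for each $j$,

$$\rho_y^{(j)}(\theta)=O\big(1/\mathrm{Ai}(\theta+1-y)\big),\qquad\theta\to+\infty.\tag{5.3}$$

Now take $\theta=s^2$. For real $\lambda$, formula (4.1) gives

$$\frac1{\mathrm{Ai}(s^2-\lambda)}=s^{1/2}e^{2s^3/3}\,g_\lambda(s)\,e^{-\lambda s},$$

where

$$g_\lambda(s)=2\sqrt\pi\,\Big(1-\frac\lambda{s^2}\Big)^{1/4}\exp\Big\{\tfrac23(s^2-\lambda)^{3/2}-\tfrac23s^3+\lambda s\Big\}\,R\big(\sqrt{s^2-\lambda}\big).$$

The factors in front of $R$ are holomorphic at $\infty$, and the last factor belongs to $\mathcal G$ by (4.2) and (G3). Thus $g_\lambda\in\mathcal G$, and $g_\lambda(s)\to2\sqrt\pi$ as $s\to\infty$.

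Put $F(s)=s^{-1/2}e^{-2s^3/3}M(s^2)$. By (5.2) and (5.3), the function

$$F(s)-\sum_{\lambda_k<y}\gamma_k\,g_{\lambda_k}(s)e^{-\lambda_ks}$$

and each of its derivatives is $O(e^{-(y-2)s})$. Since $y$ can be arbitrarily large, $F$ has the expansion $\sum_k\gamma_kg_{\lambda_k}(s)e^{-\lambda_ks}$.

The terms of this series have different exponential rates, so they are linearly independent over $\mathbb C$. A non-zero linear differential operator of order $r$ can therefore annihilate at most $r$ of them. This is (3.4) with $m=1$. Theorem 3.1 gives $F\notin\mathcal A$, and hence $M\notin\mathcal A$. $\square$

In conclusion, the passage from heat equations to the integral equation (1.3) cannot be continued to algebraic differential equations, with or without real delays. One integral transform leads from $\mathcal A$ to $u_2$, by (2.1) and (2.2), and Theorem 2.1 shows that some such step outside $\mathcal A$ is unavoidable. These results concern functions only. They say nothing about closed forms for individual constants, such as $E|Z|$ or the limiting variance of the $L_1$-error.
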